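# The Limits of Customizing ML Predictions for Ski Rental

Claude

*Autonomous unpublished manuscript*

## Abstract

Anand, Ge, and Panigrahi proposed building the objective of an online algorithm into the loss that trains its predictor, and developed this idea for ski rental. We determine how much it can gain. Suppose the predictor has $k$ real outputs and is trained with a convex loss. If the loss is customized to the buying cost, the best possible competitive ratio is $1+\Theta(1/k)$ times that of the optimal policy. If the loss is a black box that does not know the buying cost, the factor is $1+\Theta(1/\sqrt k)$. If it knows the cost up to a factor $H$, the factor is $1+\Theta\big(\sqrt{\min\{k,\ln eH\}}/k\big)$. The lower bounds hold for every convex loss, even with unlimited data and one binary feature. We also show that well-conditioned non-convex losses improve the customized bound by at most a logarithmic factor.

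## 1 Introduction

An online algorithm that uses ML advice has two components: a predictor trained on past inputs, and a rule that turns predictions into decisions. Most research takes the predictor as given. Anand, Ge, and Panigrahi [1] argued that the training loss should be designed for the online problem as well. They supported this with upper bounds and simulations for ski rental.

Their work leaves two questions. *How good can a customized loss be? And how much better is it than the best loss that is not customized?* Both require lower bounds against all losses, and we answer both by proving such bounds.

**The ski rental problem.** A skier pays rent at rate $1$ until she buys skis at price $B$ or the season ends. The season length $y$ is revealed only at its end. The offline optimum pays $\min\{y,B\}$. Without predictions, the best competitive ratio is $2$ for deterministic algorithms and $\frac e{e-1}$ for randomized ones [12].

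**The learning framework.** As in [1], a feature $x$ and the length $y$ are drawn from a joint distribution $\mathbb K$. An algorithm is $(1+\varepsilon)$-accurate if its expected competitive ratio is at most $1+\varepsilon$ times that of the best policy for $\mathbb K$.

We study algorithms that train a model with $k$ real outputs by minimizing a loss, and then choose when to buy from these outputs. Regression and binary classification have $k=1$. Histogram and quantile predictors have larger $k$. We grant unlimited data and an unrestricted model, so any error that remains is due to the loss.

Some condition on the loss is needed. The competitive ratio is itself a loss with one output, but it is discontinuous and can have arbitrarily many bad local minima. We therefore consider convex losses first, and then non-convex losses whose approximate local minima are all good.

**Our Contributions.** Our first result is that the best customized convex loss has error $\varepsilon$ satisfying
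$$\frac1{2k+3}\le\varepsilon\le\frac1{k+1}.$$
The upper bound (Theorem 2) compares $1/\varepsilon$ fixed buying times, where Algorithm 1 of [1] compares $1/\varepsilon^2$. It keeps the worst-case guarantee $1+1/\varepsilon$ of that paper. The lower bound (Theorem 4) constructs, for every convex loss, an informative feature that the trained model ignores completely. In particular, the one-output classifiers that [1] uses for deterministic season lengths have no convex counterpart that is better than $6/5$-accurate for general distributions.

Our main result (Theorem 6) measures the value of customization. Suppose one loss must serve all buying costs in $[1,H]$, while the decision rule still knows $B$. The optimal error is then
$$\Theta\left(\frac{\sqrt{\min\{k,\ln eH\}}}{k}\right).$$
Thus accuracy $1+\varepsilon$ takes $\Theta(1/\varepsilon)$ outputs with a customized loss and $\Theta(1/\varepsilon^2)$ with a black box. In between, the price of not knowing $B$ is $\sqrt{\ln H}$, rather than the $\ln H$ of training one predictor per scale.

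Finally, we consider smooth non-convex losses that give a good decision at every approximate second-order stationary point. If the tolerance is $\tau$, the error is $\Omega(1/(k\ln(2k/\tau)))$ (Theorem 9). So for inverse-polynomial tolerance, giving up convexity gains at most a logarithmic factor.

**Related Work.** Ski rental with predictions was introduced in [15]. Later work treats distributional advice [5, 6], distribution shift [4], and calibrated predictions [18]. A customized regression loss for more general online problems is analyzed in [2]. To our knowledge, none of these works bounds the accuracy of all convex losses, or separates customized losses from all convex black-box ones.

The closest work concerns the *convex calibration dimension* of Ramaswamy and Agarwal [16], the number of outputs needed for exactly optimal decisions. Lemma 1 below is their key observation, in the form given by Finocchiaro, Frongillo, and Waggoner [7]. An obstruction to exact convex surrogates for reserve prices appears in [13]. Approximate or partial consistency has been studied for other tasks [14, 19, 21]. Serving many objectives with one predictor is the theme of omniprediction [8]. Section 5 borrows the factorization of slack functions through semidefinite duality from the study of extended formulations [9].

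## 2 Preliminaries

A *wait time* $\theta\in[0,\infty]$ means that the skier buys at time $\theta$ if $y>\theta$. Its competitive ratio on a season $y>0$ is
$$g_B(\theta,y)=\frac{\min\{y,\theta\}+B\cdot\mathbf 1[y>\theta]}{\min\{y,B\}}.$$
(The formula in [1] buys also when $y=\theta$. An arbitrarily small extra wait removes the difference.)

For a distribution $P$ of $y$, let $\mathrm{CR}_B(\theta,P)=\mathbb E_P\,g_B(\theta,y)$ and $\mathrm{CR}^*_B(P)=\min_\theta\mathrm{CR}_B(\theta,P)$. The minimum exists by lower semicontinuity, and it lies in $[1,2]$.

When $B$ is fixed, we measure time in units of $B$ and drop the subscript. With $S(t)=\mathbb E_P\big[\mathbf 1[y>t]/\min\{y,1\}\big]$, we have
$$\mathrm{CR}(\theta,P)=\int_0^\theta S(t)\,dt+S(\theta).\tag{1}$$
Since $S$ is non-increasing, waiting slightly longer is cheap, as observed in [1]. For $\theta'\ge\theta$,
$$\mathrm{CR}(\theta',P)\le\mathrm{CR}(\theta,P)+(\theta'-\theta)S(\theta)\le(1+\theta'-\theta)\,\mathrm{CR}(\theta,P).\tag{2}$$

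**Definition 1.** A *design with $k$ outputs* consists of a Borel loss $\ell(u,y)$, where $u\in\mathbb R^k$, and a rule that maps $(u,B)$ to a possibly random wait time. It is *convex* if $\ell$ is convex in $u$. Write $L_P(u)=\mathbb E_P\,\ell(u,y)$. The design is *$(1+\varepsilon)$-accurate for $B$* if, for every $P$, the function $L_P$ is finite and has a minimizer, and at every minimizer the rule has expected ratio at most $(1+\varepsilon)\mathrm{CR}^*_B(P)$.

An unrestricted model minimizes $L_P$ separately for each conditional distribution $P$ of $y$ given $x$. So an accurate design is accurate for every $\mathbb K$. Our lower bounds use only distributions with bounded support or exponential tails, so they also cover losses that need finite moments.

**Lemma 1** ([7, 16]). *Let $\ell$ be convex, and let $L_{P_0}$ be finite and have a minimizer. There is a $P_0$-integrable function $w:(0,\infty)\to\mathbb R^k$ with $\mathbb E_{P_0}w=0$ and the following property. If $dP/dP_0$ lies between two positive constants and $\mathbb E_Pw=0$, then $L_P$ and $L_{P_0}$ have the same minimizers.*

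*Proof.* Let $u$ minimize $L_{P_0}$. For finite convex expectations, subdifferentiation commutes with expectation [3]. Hence there are subgradients $w(y)\in\partial_u\ell(u,y)$ with $\mathbb E_{P_0}w=0$. If $\mathbb E_Pw=0$, then
$$L_P(v)-L_P(u)=\mathbb E_P\big[\ell(v,y)-\ell(u,y)-\langle w(y),v-u\rangle\big].$$
The integrand is non-negative. It vanishes $P$-almost surely if and only if it vanishes $P_0$-almost surely. ∎

## 3 Customized Convex Losses

In this section $B=1$. We begin with the upper bound.

**Theorem 2.** *Algorithm 1 is a convex design with $k$ outputs that is $(1+\frac1{k+1})$-accurate. Its competitive ratio is at most $k+2$ for every prediction and every season.*

> **Algorithm 1: Customized learning-to-rent**
>
> Set $m=k+1$, $a_0=0$, and $a_i=a_{i-1}+\frac1{m-i+1}$ for $1\le i\le m$.
>
> **Learning:** Use the loss $\ell(u,y)=\sum_{i=1}^k\big(u_i-g(a_i,y)+g(a_m,y)\big)^2$.
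>
> **For a prediction $u$:** Set $u_m=0$. Return the $a_i$, $1\le i\le m$, with the smallest $u_i$.

The next lemma shows that one of these $m$ wait times is always nearly optimal.

**Lemma 3.** *For every $P$, $\min_{1\le i\le m}\mathrm{CR}(a_i,P)\le(1+\frac1m)\mathrm{CR}^*(P)$.*

*Proof.* Divide $S$ by the left side, and let $R(t)=\int_0^tS$. Then $R(a_i)+S(a_i)\ge1$ for $1\le i\le m$. We must show that $C:=R(\theta)+S(\theta)\ge\frac m{m+1}$ for every $\theta$.

Since $S$ is non-increasing,
$$R(a_i)\ge R(a_{i-1})+\frac{1-R(a_i)}{m-i+1}.$$
By induction, $R(a_i)\ge\frac i{m+1}$. This settles the case $\theta\ge a_m$. If $a_{i-1}\le\theta\le a_i$, then (2) gives
$$1\le C+\frac{S(\theta)}{m-i+1}\le C+\frac{C-\frac{i-1}{m+1}}{m-i+1}.$$
The right side increases with $C$ and equals $1$ at $C=\frac m{m+1}$. ∎

*Proof of Theorem 2.* The unique minimizer of $L_P$ has $u_i=\mathrm{CR}(a_i,P)-\mathrm{CR}(a_m,P)$. The rule therefore picks the best $a_i$, and Lemma 3 applies. Every $a_i$ with $i\ge1$ lies in $[1/m,m]$, so $g(a_i,y)\le m+1$ for all $y$. ∎

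We now show that no convex loss does much better.

**Theorem 4.** *For every convex loss with $k$ outputs, there is a distribution $\mathbb K$ with one binary feature such that:*

1. *Both conditional losses have the same set of minimizers.*
2. *Every policy that ignores the feature has competitive ratio exactly $\frac e{e-1}$.*
3. *The optimal policy has ratio less than $\frac e{e-1}\cdot\frac{2k+3}{2k+4}$.*

*Hence no convex design with $k$ outputs is $(1+\frac1{2k+3})$-accurate.*

On this instance, the trained model does no better than the classical algorithm with no predictions. This stays true if ties are broken by any function of the set of minimizers, and if the rule is tuned with full knowledge of $\mathbb K$.

The feature will be a noisy copy of a sign function of $y$. The next lemma shows that a balanced sign function with few sign changes is always informative.

**Lemma 5.** *Let $\sigma:(0,\infty)\to\{\pm1\}$ have at most $k+1$ sign changes, with $\int_0^\infty\sigma(y)e^{-y}dy=0$. Define*
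$$D(t)=\int_t^\infty\sigma(y)e^{-y}dy,\qquad F(t)=\int_0^tD(r)\,dr+D(t).$$
*Then $\Omega:=\sup F-\inf F>\frac1{k+2}$.*

*Proof.* We have $D(0)=0$, $|D|\le e^{-t}$, and $F'=D-\sigma e^{-t}$. So $F$ is monotone on each interval where $\sigma$ is constant, and $|F'|=e^{-t}-\sigma D$. On the last interval, $F'=0$. Using $\sigma=-e^tD'$ and integrating by parts,
$$(k+1)\Omega\ge\int_0^\infty|F'|=1-\int_0^\infty\sigma D=1-\frac12\int_0^\infty e^tD^2.\tag{3}$$

The function $K(t)=\int_0^tD$ solves $K'+K=F$ with $K(0)=F(0)=0$. Therefore
$$K(t)=e^{-t}F(0)+\int_0^te^{r-t}F(r)\,dr,$$
which is an average of values of $F$. It follows that $|D|=|F-K|\le\Omega$, and in particular $\Omega>0$. Hence
$$\int_0^\infty e^tD^2<\int_{-\infty}^\infty\min\{\Omega^2e^t,e^{-t}\}\,dt=2\Omega.$$
Substituting in (3) gives $(k+1)\Omega>1-\Omega$. ∎

*Proof of Theorem 4.* Let $Z=1-1/e$, and let $P_0$ have density $\min\{y,1\}e^{-y}/Z$. This is the classical hard distribution for ski rental. Here $S(t)=e^{-t}/Z$, so every wait time has ratio $1/Z=\frac e{e-1}$. Take $w$ from Lemma 1.

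The Hobby–Rice theorem [10] says that for any $n$ integrable functions on an interval, some $\pm1$-valued function with at most $n$ sign changes is orthogonal to all of them. Apply it after the change of variable $y\mapsto e^{-y}$. We obtain $\sigma$ as in Lemma 5 with $\mathbb E_{P_0}[\sigma w]=0$.

Choose $\xi\in(0,1)$ with $\xi\Omega>\frac1{k+2}$. Draw $y\sim P_0$, and set $x=\pm1$ with probability $(1\pm\xi\sigma(y))/2$. Both conditional distributions satisfy the hypotheses of Lemma 1, which proves the first claim. The second holds because $y\sim P_0$.

By (1), using wait time $\theta$ when $x=\pm1$ contributes $(1\pm\xi F(\theta))/(2Z)$ to the expected ratio. Optimizing the two wait times separately gives $(1-\xi\Omega/2)/Z$, which proves the third claim. ∎

The instance also satisfies the Lipschitz assumption of [1] with an absolute constant. Each feature value has probability bounded away from zero, so both conditional means are bounded, and so is the earth mover distance between the conditionals.

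## 4 Losses That Do Not Know the Buying Cost

Let $\varepsilon(k,H)$ be the infimum of all $\varepsilon$ such that one convex design with $k$ outputs is $(1+\varepsilon)$-accurate for every $B\in[1,H]$. The case $H=\infty$ is that of a black-box predictor. Our main result is the following.

**Theorem 6.** *For all $k\ge1$ and $1\le H\le\infty$, with absolute constants,*
$$\varepsilon(k,H)=\Theta\left(\frac{\sqrt{\min\{k,\ln eH\}}}k\right).$$

### 4.1 The Upper Bound

Quantiles suffice to evaluate wait times that are not too small compared with $B$. Small wait times can instead be rounded to a coarse grid. The factor $\sqrt{\ln H}$ comes from balancing the two.

We assume $k\ge5$, since always waiting for time $B$ handles smaller $k$.

> **Algorithm 2: Learning-to-rent for buying costs in $[1,H]$**
>
> Set $n=\lfloor(k-1)/2\rfloor$ and $\Lambda=\ln eH$.
>
> If $\Lambda\le n$, set $t=\frac1{2\sqrt\Lambda}$. Otherwise set $t=\frac1{\sqrt n}$. Let $\eta=\frac1{nt}$.
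>
> If $\Lambda\le n$, set $a_0=0$ and $a_{i+1}=a_i+\eta\max\{1,a_i/t\}$, stopping once $a_i\ge tH$. The grid is $\mathcal G=\{a_1,a_2,\dots\}$. Otherwise $\mathcal G$ is empty.
>
> **Learning:** For $u=(q,v)$, use the loss
> $$\sum_{i=1}^{n-1}\Big(\frac{i^2}{n^2}\,q_i-\min\{y,q_i\}\Big)+\sum_{a\in\mathcal G}\Big(v_a-\frac{\mathbf 1[y>a]}y\Big)^2.$$
>
> **For a prediction $u$ and cost $B$:** Call $P'$ *consistent* if $u$ minimizes $L_{P'}$. Return a $\theta$ that minimizes $\sup_{P'\text{ consistent}}\mathrm{CR}_B(\theta,P')$ up to an additive $\eta$.

The loss is convex. When $\Lambda\le n$, we have $\eta/t=4\Lambda/n\le4$. Since $\ln(1+r)\ge r/3$ on $[0,4]$,
$$|\mathcal G|\le\Big\lceil\frac t\eta\Big\rceil+\Big\lceil\frac{\ln H}{\ln(1+\eta/t)}\Big\rceil\le n+2.$$
So there are at most $2n+1\le k$ outputs. Also $1/n\le\eta\le2\sqrt{\min\{n,\Lambda\}}/n$. The upper bound in Theorem 6 therefore follows from the next lemma.

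**Lemma 7.** *Let $P$ be consistent with $u$, and let $B\in[1,H]$. There is a wait time $\theta'$ with $\mathrm{CR}_B(\theta',P')\le\mathrm{CR}_B^*(P)+11\eta$ for every consistent $P'$.*

*Proof.* If $\eta>1/2$, take $\theta'=B$. Assume now that $\eta\le1/2$, which also gives $t\le1/2$.

Let $T(r)=P(y>r)$ and $T'(r)=P'(y>r)$. Optimality of $q_i$ implies that both $T(r)$ and $T'(r)$ are at most $(i/n)^2$ for $r\ge q_i$, and at least $(i/n)^2$ for $r<q_i$. Hence
$$|\sqrt T-\sqrt{T'}|\le1/n,\qquad|T-T'|\le2/n.\tag{4}$$
By integration by parts, the expectations under $P$ and $P'$ of a left-continuous function of total variation $V$ differ by at most $2V/n$.

Measure time in units of $B$, and let $\theta$ be optimal for $P$.

**Case I: $t\le\theta\le1$.** The function $g(\theta,\cdot)$ has total variation at most $2/t$. So $\theta'=\theta$ loses at most $4/(nt)=4\eta$.

**Case II: $\theta<t$.** If $\mathcal G$ is empty, then $t=\eta$. Take $\theta'=t$. By (2) and the estimate in Case I, this loses at most $6\eta$.

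Otherwise, let $\theta'=a$ be the first grid point above $\theta$. In the original units, the grid spacing below $tB$ is at most $\eta B$. So in the present units, $a\le\theta+\eta\le1$. By (2), the rounding loses at most $2\eta$ under $P$. Now write
$$g(a,y)=(1+a)\frac{\mathbf 1[y>a]}y+\Big(\mathbf 1[y\le a]+(1+a)\max\{0,1-1/y\}\Big).$$
The first term has the same expectation under $P$ and $P'$, because $v_a$ determines it. The second has total variation at most $3$. The total loss is at most $8\eta$.

**Case III: $\theta>1$.** For $r\ge1$, equation (1) reads
$$\mathrm{CR}(r,P)=1+\int_1^rT+T(r).$$
Let $G(r)=\int_r^\theta T$ for $1\le r<\theta$. Optimality of $\theta$ gives $G(r)\le T(r)=-G'(r)$ almost everywhere, and $G(1)\le1$. Thus $G(r)\le e^{1-r}$. Cauchy–Schwarz on unit intervals now gives
$$\int_1^\theta\sqrt T\le\sum_{j\ge1}e^{(1-j)/2}<3.$$

Take $\theta'=\min\{\theta,n\}$. If $\theta>n$, the truncation loses at most $T(n)\le2/n$ under $P$, because $nT(n)\le\int_0^nS\le2$. By (4), $T'\le T+2\sqrt T/n+1/n^2$. So passing from $P$ to $P'$ loses at most $6/n+1/n$ in the integral and $2/n$ in the last term. The total is at most $11/n\le11\eta$. ∎

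### 4.2 The Lower Bound

If $\min\{k,\ln H\}<4$, the lower bound follows from Theorem 4. So assume that $J:=\min\{k,\ln H\}\ge4$, and put $\gamma=1/J$. We show that $\varepsilon(k,H)=\Omega(\sqrt J/k)$.

The hard distribution is a power law. Under it, every time in a wide range is the optimal wait time for some buying cost. The loss cannot monitor all of these times, and we choose the buying cost after finding one that it misses.

Let $y_0=\gamma/3$. Define $P_0$ by $P_0(y>r)=(y_0/r)^\gamma$ for $y_0\le r<Y$, with the remaining mass at $Y$. Take $Y$ large enough that $(y_0/Y)^\gamma\,Y>2e^J$.

**Lemma 8.** *There is an $s\in[\sqrt\gamma/2,\,3/4]$ such that, for every $B\in[1,e^J]$, the wait time $sB$ is optimal for $P_0$. Moreover, in units of $B$, we have $S(s)\ge\frac1{2e}$, and the density $f$ of $P_0$ satisfies*
$$f(r)/r=S(s)\,(s/r)^{2+\gamma}\qquad\text{for }s\le r\le1.$$

*Proof.* Work in units of $B$. Put $\kappa=(y_0/B)^\gamma$, so that $\kappa\ge(\gamma/3)^\gamma/e\ge\frac1{2e}$. The density is $f(r)=\kappa\gamma r^{-1-\gamma}$. For $y_0/B\le r\le1$,
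$$S(r)=\kappa\,\frac{1+\gamma r^{-1-\gamma}}{1+\gamma},$$
$$\frac d{dr}\mathrm{CR}(r,P_0)=S(r)-\frac{f(r)}r=\kappa r^{-2-\gamma}\Big[\frac{r^{2+\gamma}+\gamma r}{1+\gamma}-\gamma\Big].$$
The bracket is increasing and does not depend on $B$. It is negative at $\sqrt\gamma/2$ and positive at $3/4$. Let $s$ be its zero.

For $1<r<Y/B$, the derivative is $\kappa r^{-\gamma}(1-\gamma/r)>0$. For $r\le y_0/B$, we have $\mathrm{CR}(r,P_0)\ge S(y_0/B)\ge3/(1+\gamma)>2$. For $r\ge Y/B$, the atom at $Y$ alone contributes more than $2$. So $s$ is optimal.

Finally, $f(s)/s=S(s)\ge S(1)=\kappa$, which gives the remaining claims. ∎

*Proof of the lower bound in Theorem 6.* Let $m=20k$ and $\delta=J/m\le1/20$. Put $B_j=(1+\delta)^{j-1}$, so that $B_j\le e^J\le H$ for $j\le m+1$. Consider the cells $(sB_j,sB_{j+1}]$ for $1\le j\le m$. Split each cell into two intervals of equal $P_0$-mass. Let $\Delta_j$ be the signed measure equal to $P_0$ on the left interval and to $-P_0$ on the right one.

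Take $w$ from Lemma 1. Since $m>k$, there is a non-zero $z\in\mathbb R^m$ with $\sum_iz_i\int w\,d\Delta_i=0$. Scale it so that $z_j=\|z\|_\infty=1$ for some $j$. Set
$$\Delta=\sum_iz_i\Delta_i,\qquad P_\pm=P_0\pm\tfrac12\Delta.$$
By Lemma 1, the loss has the same minimizers for $P_+$ and $P_-$. Let the feature select one of these two distributions with probability $1/2$ each, and take $B=B_j$. A policy that ignores the feature has ratio at least $\mathrm{CR}^*_B(P_0)$.

We now bound the optimal policy. In units of $B$, cell $j$ is $(s,s(1+\delta)]\subset(0,1)$. Let $s'$ be its splitting point. Write $d=s'-s$ and $S_0=S(s)$, where $S$ refers to $P_0$. The density varies by less than a factor $2$ on the cell, so $d\ge s\delta/3$. By Lemma 8,
$$\mu:=\int_s^{s'}\frac{f(r)}r\,dr\ge(1-3\delta)\,dS_0.$$

Define $D(r)=\int_{y>r}d\Delta/\min\{y,1\}$. Each $\Delta_i$ has total mass zero, and $1/\min\{y,1\}$ varies by a factor of at most $1+\delta$ on each cell. Summing over the cells $i\ge j$ gives $|D(s)|\le\delta S_0$. Since $z_j=1$, the function $D$ decreases by exactly $\mu$ on $[s,s']$, as does $S$. By (1),
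$$\begin{aligned}
\mathrm{CR}(s',P_+)+\mathrm{CR}(s,P_-)-2\,\mathrm{CR}^*(P_0)
&=\Big(\int_s^{s'}S-\mu\Big)+\frac12\Big(\int_s^{s'}D-\mu\Big)\\
&\le dS_0\Big(1+\frac\delta2-\frac32(1-3\delta)\Big)\\
&\le-\frac{dS_0}4.
\end{aligned}$$
So using the feature lowers the expected ratio by at least
$$\frac{dS_0}8\ge\frac{\sqrt\gamma\,\delta}{96e}=\Omega\Big(\frac{\sqrt J}k\Big).$$
Since $\mathrm{CR}^*(P_0)\le2$, the theorem follows. ∎

## 5 Non-Convex Losses

We return to $B=1$. Methods such as perturbed gradient descent [11] find approximate second-order stationary points of smooth non-convex functions, in time polynomial in the inverse tolerance. A loss can be trained reliably in this way if all such points give good decisions. After rescaling $u$ and $\ell$, this leads to the following definition.

**Definition 2.** Let $0<\tau\le1$. A point $u$ is *$\tau$-stationary* for $P$ if $\|\nabla L_P(u)\|\le\tau$ and $\nabla^2L_P(u)\succeq-\tau I$. A design is *$(1+\varepsilon)$-accurate with tolerance $\tau$* if, for every $P$:

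- The gradient and Hessian of $L_P$ are $1$-Lipschitz on the unit ball.
- The unit ball contains a point with $\nabla L_P=0$ and $\nabla^2L_P\succeq0$.
- At every $\tau$-stationary point in the unit ball, the rule has expected ratio at most $(1+\varepsilon)\mathrm{CR}^*(P)$.

For example, halve the loss in Algorithm 1 and divide its regression targets by $(k+1)\sqrt k$. The result is $(1+O(1/k))$-accurate with tolerance $k^{-3}$. No loss improves on this by more than a logarithmic factor.

**Theorem 9.** *If a design with $k$ outputs is $(1+\varepsilon)$-accurate with tolerance $\tau$, then*
$$\varepsilon=\Omega\left(\frac1{k\ln(2k/\tau)}\right).$$

Asking that the Hessian stay unchanged would impose about $k^2$ linear constraints on $P$, and would give only $\Omega(1/k^2)$. Instead, we use the fact that stationarity is a single matrix inequality of size $O(k)$. We need two standard tools.

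- **Sauer–Shelah lemma** [17]. If $\mathcal F\subseteq\{\pm1\}^m$ and $|\mathcal F|>\sum_{i\le r}\binom mi$, then $\mathcal F$ takes all sign patterns on some set of more than $r$ coordinates.
- **Matrix Laplace bound** [20, Section 3 and Lemma 4.3]. For symmetric $N\times N$ matrices $A_j$, independent uniform signs $\sigma_j$, and real $\lambda$,
$$\mathbb E\operatorname{tr}\exp\Big(\lambda\sum_j\sigma_jA_j-\frac{\lambda^2}2\sum_jA_j^2\Big)\le N.\tag{5}$$

*Proof of Theorem 9.* Let $m=\lceil Ck\ln(2k/\tau)\rceil$ for a large absolute constant $C$.

**Step 1: A family of distributions.** Fix a smooth non-zero function $\phi\ge0$, supported in $(0,1)$ and symmetric about $1/2$, with $|\phi''|\le1/e$. For $1\le j\le m$, put
$$\phi_j(t)=m^{-2}\phi(mt-j+1),\qquad b_j=\phi_j+\phi_j'.$$
For $z\in[-1,1]^m$, let $P_z$ have density
$$\frac{\min\{y,1\}}Z\Big(e^{-y}+\sum_jz_j\phi_j''(y)\Big),\qquad Z=1-1/e.$$
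This is a probability density, and it is affine in $z$. By (1),
$$Z\cdot\mathrm{CR}(\theta,P_z)=1-\sum_jz_jb_j(\theta).$$
The $b_j$ have disjoint supports. By the symmetry of $\phi$, they share a value $h=\max b_j=\max|b_j|$, and $\Omega(1/m)\le h\le1$. We assume $\varepsilon\le h/9$ and derive a contradiction.

**Step 2: One point serves many distributions.** The unit ball has a $(\tau/2)$-net of size at most $(5/\tau)^k$. Each $P_z$ has a $(\tau/2)$-stationary point in this net. So one point $u$ is $(\tau/2)$-stationary for $P_{\sigma/9}$ for all $\sigma$ in a set $\mathcal F\subseteq\{\pm1\}^m$ with
$$|\mathcal F|\ge2^m(\tau/5)^k>2^me^{-m/8}\ge\sum_{i\le m/4}\binom mi.$$
Hence $\mathcal F$ takes all sign patterns on a set $Q$ of $n>m/4$ coordinates.

Let $\nabla_z$ and $\nabla_z^2$ be the gradient and Hessian of $L_{P_z}$ at $u$. Define the block-diagonal matrix
$$M(z)=\big(\tau I+\nabla_z^2\big)\oplus\begin{pmatrix}\tau&\nabla_z^{\top}\\\nabla_z&\tau I\end{pmatrix}.$$
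It has size $N=2k+1$ and is affine in $z$. The point $u$ is $\tau$-stationary for $P_z$ exactly when $M(z)\succeq0$. Also, $M_\sigma:=M(\sigma/9)$ is positive definite for $\sigma\in\mathcal F$.

**Step 3: Dual certificates.** The rule at $u$ has expected ratio $(1-h\,p(z))/Z$ on $P_z$, where $p$ is linear and $|p(z)|\le\|z\|_\infty$. Compare it with the wait time that maximizes $b_j$. Whenever $z\in[-1,1]^m$ and $M(z)\succeq0$, accuracy gives $1-h\,p(z)\le1-hz_j+2\varepsilon$, and therefore
$$f_j(z):=2-9\big(z_j-p(z)\big)\ge0.$$
The constraint $M(z)\succeq0$ is strictly feasible. By Lagrange duality, there is an $A_j\succeq0$ such that
$$r_j(z):=f_j(z)-\operatorname{tr}\big(A_jM(z)\big)\ge0\qquad\text{for all }z\in[-1,1]^m.$$

Since $r_j$ is affine and non-negative on the cube, $|r_j(\sigma/9)-r_j(0)|\le r_j(0)/9$. For $\sigma\in\mathcal F$ we have $r_j(\sigma/9)\le f_j(\sigma/9)\le4$, so $r_j(0)\le9/2$. Thus, for all $\sigma\in\mathcal F$,
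$$0\le\operatorname{tr}(A_jM_\sigma)\le4,\qquad\operatorname{tr}(A_jM_\sigma)=c_j-\sigma_j+p(\sigma)+e_j(\sigma).\tag{6}$$
Here $c_j=2-r_j(0)$ satisfies $|c_j|\le5/2$, and $|e_j(\sigma)|\le1/2$.

**Step 4: The matrices are too small.** Fix one extension in $\mathcal F$ of each sign pattern on $Q$, and let $\sigma$ be a uniformly random such extension. Its coordinates in $Q$ are independent uniform signs. All sums below run over $j\in Q$.

Let $\bar M=\mathbb E\,M_\sigma$. Replace $M_\sigma$ by $\bar M^{-1/2}M_\sigma\bar M^{-1/2}$ and $A_j$ by $\bar M^{1/2}A_j\bar M^{1/2}$. This preserves (6) and makes $\mathbb E\,M_\sigma=I$. Then $\operatorname{tr}A_j\le4$, and so $A_j^2\preceq4A_j$.

By Markov's inequality, each of the following holds with probability at least $3/4$. For the third, use (5) with $\lambda=-1/32$.

- $|\sum c_j\sigma_j|+|\sum\sigma_j|\le14\sqrt n$.
- $\operatorname{tr}M_\sigma\le4N$.
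- $-\sum\sigma_jA_j\preceq\frac1{64}\sum A_j^2+32\ln(4N)\,I$.

Fix a $\sigma$ that satisfies all three. Multiply the last inequality by $M_\sigma$ and take traces. By (6),
$$\frac n2-14\sqrt n\le-\sum\sigma_j\operatorname{tr}(A_jM_\sigma)\le\frac n4+128N\ln(4N).$$
So $n=O(k\ln2k)$. This contradicts $n>m/4$ when $C$ is large. Therefore $\varepsilon>h/9=\Omega(1/m)$. ∎

## 6 Conclusion and Future Work

For ski rental, customizing a convex loss reduces the number of outputs needed from $\Theta(1/\varepsilon^2)$ to $\Theta(1/\varepsilon)$, and no convex loss does better. These bounds concern the population optimum of the loss. They complement the sample complexity bounds of [1], since more data cannot remove the errors that they identify.

Two gaps remain. The leading constant in $\varepsilon(k,1)$ lies between $1/2$ and $1$, and we do not determine the correct logarithmic factor in Theorem 9. It would also be interesting to find the value of customization for problems with several purchase decisions, such as multi-option ski rental and TCP acknowledgment.

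## References

[1] K. Anand, R. Ge, D. Panigrahi. Customizing ML predictions for online algorithms. ICML 2020. arXiv:2205.08715.

[2] K. Anand, R. Ge, A. Kumar, D. Panigrahi. A regression approach to learning-augmented online algorithms. NeurIPS 2021.

[3] D. Bertsekas. Stochastic optimization problems with nondifferentiable cost functionals. *J. Optim. Theory Appl.*, 1973.

[4] O. Besbes, W. Ma, O. Mouchtaki. Beyond IID: data-driven decision-making in heterogeneous environments. arXiv:2206.09642.

[5] Q. Cui, M. Dinitz. Ski rental with distributional predictions of unknown quality. arXiv:2602.21104.

[6] I. Diakonikolas, V. Kontonis, C. Tzamos, A. Vakilian, N. Zarifis. Learning online algorithms with distributional advice. ICML 2021.

[7] J. Finocchiaro, R. Frongillo, B. Waggoner. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218.

[8] P. Gopalan, A. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. ITCS 2022.

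[9] J. Gouveia, P. Parrilo, R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 2013.

[10] C. Hobby, J. Rice. A moment problem in $L_1$ approximation. *Proc. Amer. Math. Soc.*, 1965.

[11] C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML 2017.

[12] A. Karlin, M. Manasse, L. McGeoch, S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 1994.

[13] M. Mohri, A. Muñoz Medina. Learning theory and algorithms for revenue optimization in second-price auctions with reserve. ICML 2014.

[14] E. Nueve, B. Waggoner, D. Kimpara, J. Finocchiaro. Trading off consistency and dimensionality of convex surrogates for the mode. arXiv:2402.10818.

[15] M. Purohit, Z. Svitkina, R. Kumar. Improving online algorithms via ML predictions. NeurIPS 2018.

[16] H. Ramaswamy, S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.

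[17] N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A*, 1972.

[18] J. H. Shen, E. Vitercik, A. Wikum. Algorithms with calibrated machine learning predictions. ICML 2025.

[19] K. Struminsky, S. Lacoste-Julien, A. Osokin. Quantifying learning guarantees for convex but inconsistent surrogates. arXiv:1810.11544.

[20] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[21] M. Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549.
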